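# Safety and Co-Büchi Parikh Automata with One, Two, and Three Linear Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** A safety Parikh automaton has nondecreasing counters that must stay in a semilinear set forever; a co-Büchi Parikh automaton tolerates finitely many exceptions. Guha, Jecker, Lehtinen, and Zimmermann proved nonemptiness undecidable for both, using six counters. We determine how many counters and how many linear sets undecidability requires.

With one linear set, nonemptiness is EXPSPACE-complete for safety and PSPACE-complete for co-Büchi acceptance. With two, both problems are Ackermann-complete. With three, both are undecidable, even for one fixed subset of $\mathbb N^2$. The Ackermann upper bound extends to any number of linear sets whose cones avoid an arrangement that we call a fork, and every intersection pattern of cones that contains a fork is undecidable. Games with deterministic safety winning conditions are 2EXPTIME-complete with one linear set and undecidable with two.

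## 1 Introduction

Parikh automata, due to Klaedtke and Rueß [15], add counting to finite automata at little algorithmic cost. Their counters only grow and are compared with a semilinear set once, when the input ends. Nonemptiness is then NP-complete [7].

On infinite words, the comparison can be repeated. Guha, Jecker, Lehtinen, and Zimmermann [12] showed that nonemptiness stays in NP if it has to succeed once or infinitely often. If it has to succeed always (safety) or almost always (co-Büchi), the problem is undecidable. From this they derived undecidability results for universality, model checking, and games. Their reduction uses six counters and reappears in work on history-determinism [5]. Subsequent papers obtained decidable models by changing the acceptance condition [10, 11].

We keep the acceptance conditions and ask how simple the semilinear set can be while the problem remains undecidable. There are two natural measures: its dimension and its *width*, the number of linear sets in its description. We are not aware of earlier work locating the border for either. Table 1 gives the answer for the width.

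| | Width 1 | Width 2 | Width $\ge 3$ |
|---|---|---|---|
| Nonemptiness, safety | EXPSPACE-complete | Ackermann-complete | $\Pi^0_1$-complete |
| Nonemptiness, co-Büchi | PSPACE-complete | Ackermann-complete | $\Sigma^0_2$-complete |
| Games, deterministic safety | 2EXPTIME-complete | undecidable | undecidable |

*Table 1: Complexity by width. The dimension is part of the input.*

Both nonemptiness problems are undecidable already for the fixed set
$$C_\star=\big(\mathbb N(2,1)+\mathbb N(1,2)\big)\ \cup\ \big((1,0)+\mathbb N(2,1)\big)\ \cup\ \big((0,2)+\mathbb N(1,2)\big).$$
This set is optimal in both measures at once. Dimension one yields only $\omega$-regular languages, and width two is decidable in every dimension, though not in primitive recursive time.

The border has a geometric explanation. The three parts of $C_\star$ have a sector and two rays as their cones, and the rays meet the sector in incomparable sets. We call three such cones a *fork*. Without a fork, whatever the width, every nonempty language contains an ultimately periodic word and nonemptiness is in Ackermann. No weaker condition on the inclusions between intersections of the cones guarantees decidability (Theorem 3).

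The closest positive results concern vector addition systems with states (VASS). With one zero test, their termination [8] and repeated reachability [1] problems are decidable. With nested zero tests, reachability is decidable [25] and in Ackermann [13]. In those models, the tests are coordinate faces of one orthant. Our linear sets may lie in any position and have holes, so the main task is to extract nested tests from the absence of forks. We also use Dickson's Lemma as in the Büchi case of [12], and reduce increasing loops to reachability as in [1]. The EXPSPACE and 2EXPTIME entries follow from known theorems once width one is translated into VASS. The PSPACE entry needs a separate argument.

The proofs of the PSPACE bounds and of the result for $C_\star$ are given in the appendix.

## 2 Definitions

**Semilinear Sets.** A *linear set* has the form $L=b+P\mathbb N^k$ with $b\in\mathbb N^d$ and $P\in\mathbb N^{d\times k}$. The columns of $P$ are its *periods*, $M=P\mathbb N^k$ is its *monoid*, and $K=P\mathbb Q_{\ge0}^k$ is its *cone*. A semilinear set $C=L_1\cup\dots\cup L_w$ always comes with such a representation, with numbers in binary. Its *dimension* is $d$ and its *width* is $w$. We write $b_i,P_i,M_i,K_i$ for the data of $L_i$.

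**Proposition 1** (Pottier [23])**.** *Let the entries of $A\in\mathbb Z^{r\times m}$ and $c\in\mathbb Z^r$ have absolute value at most $a$. The solutions of $Ax=c$ in $\mathbb N^m$ are the sums of one minimal solution and any number of minimal nonzero solutions of $Ax=0$. All these minimal solutions have $1$-norm at most $(1+(m+1)a)^r$.*

Apply this to $b_i+P_ix+t=b_j+P_jy$. The map $(x,y)\mapsto P_ix$ sends the homogeneous solutions onto $M_i\cap M_j$, which gives the following.

**Remark 1.** Given $L_i$, $L_j$, and $t\in\mathbb N^d$, one can compute in elementary time finitely many generators of $M_i\cap M_j$ and a finite set $U(i,t,j)$ with
$$\{v\in L_i\mid v+t\in L_j\}=U(i,t,j)+(M_i\cap M_j).$$

**Parikh Automata.** A Parikh automaton $(\mathcal A,C)$ consists of a semilinear set $C\subseteq\mathbb N^d$ and a finite automaton $\mathcal A=(Q,\Sigma,q_I,\Delta,F)$ whose transitions carry a letter and a vector in $\mathbb N^d$. It is *deterministic* (*complete*) if each state has at most (at least) one transition per letter.

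A *configuration* is a pair in $Q\times\mathbb N^d$. A transition from $q$ to $q'$ with vector $t$ leads from $(q,v)$ to $(q',v+t)$. A *path* is a sequence of such steps, and a *run* is an infinite path from $(q_I,0)$. Configurations in $F\times C$ are *good*. A run of a *safety* Parikh automaton (SPA) is accepting if all its configurations are good. A run of a *co-Büchi* Parikh automaton (CPA) is accepting if all but finitely many are. The language consists of the words read by accepting runs.

Letters are irrelevant for nonemptiness, so we usually write transitions as $(q,t,q')$. Giving each transition its own letter makes an automaton deterministic.

**Vector Addition Systems.** A VASS is a finite automaton whose transitions add vectors in $\mathbb Z^k$ to counters that must remain nonnegative. In a VASS with *nested zero tests*, some counters carry a level in $\mathbb N$, and a transition may require all counters of level greater than a given $\ell$ to be zero. *Reachability* asks for an execution from $(p,0)$ to $(q,0)$. *Nontermination* asks for an infinite execution from $(p,0)$.

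Let $f_0(x)=x+1$ and $f_{i+1}(x)=f_i^{x+1}(x)$, where the exponent denotes iteration. The class Ackermann contains the problems solvable in time $f_{m(n)}(m(n))$ for some primitive recursive $m$. Hardness for it refers to primitive recursive reductions.

**Proposition 2.**
1. *VASS nontermination is EXPSPACE-hard [20, 4]. For $n$ states, $k$ counters, and entries of absolute value at most $W$, it is decidable in nondeterministic space $2^{\mathrm{poly}(k)}\log(nW+2)$ [24, 26].*
2. *VASS reachability is Ackermann-hard [3, 17]. There is a primitive recursive $m$ such that every positive instance of size $n$ has a witness of length at most $f_{m(n)}(m(n))$ ([18]; see also [9, Lemma 6.2]).*
3. *Reachability with nested zero tests is in Ackermann [13, Corollary VI.5].*
4. *Reachability is PSPACE-hard for one counter confined to $\{0,\dots,R\}$, with $R$ and the updates given in binary [6].*

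The upper bound in Item 1 is usually stated for boundedness. Adding a counter for the number of steps gives the form above.

## 3 Forks

A *fork* of $C$ is a triple $(i,j,k)$ such that $K_i\cap K_j$ and $K_j\cap K_k$ are incomparable under inclusion. The three cones of a fork are pairwise distinct. Hence every set of width at most two is fork-free, as is any union of linear sets with at most two different cones.

**Example 1.** Write $\langle x,y\rangle=x(2,1)+y(1,2)$ for $x,y\in\mathbb Z$. The elements of $C_\star$ are
$$\langle x,y\rangle,\qquad (1,0)+\langle x,0\rangle,\qquad (0,2)+\langle 0,y\rangle\qquad(x,y\in\mathbb N).$$
The three parts form a fork. Their coordinate sums are congruent to $0$, $1$, and $2$ modulo $3$. So, starting from $\langle x,y\rangle\in C_\star$, we have two operations.

- The *$x$-test* adds $(0,2)$ and then $(1,0)$. It stays in $C_\star$ exactly if $x=0$, and its total effect is $\langle0,1\rangle$.
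- The *$y$-test* adds $(1,0)$ and then $(1,1)$. It stays in $C_\star$ exactly if $y=0$, and its total effect is $\langle1,0\rangle$.

Take an initial state $p$ with an $a$-loop labeled $\langle-1,2\rangle=(0,3)$ and a state $q$ with an $a$-loop labeled $\langle2,-1\rangle=(3,0)$. Connect $p$ to $q$ by an $x$-test and $q$ to $p$ by a $y$-test, each reading $bb$. Make all four states accepting. From $(p,\langle n,0\rangle)$, a path through good configurations must read $a^nbb$ and reach $(q,\langle0,2n+1\rangle)$, and symmetrically from $q$. This SPA therefore accepts exactly one word,
$$bb\,a\,bb\,a^3\,bb\,a^7\,bb\,a^{15}\cdots.$$
A similar alternation between two lines is used to refute closure under intersection for other Parikh models; see [11].

**Example 2.** Consider a VASS with $r$ counters and with *global tests*, which require all counters to be zero. Index the coordinates of $\mathbb N^{r+2}$ by $0,\dots,r+1$. Let $e_j$ be the unit vectors and $\mathbf 1$ the all-ones vector, and put
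$$O=\{v\mid v_j\ge v_0\text{ for all }j\},\qquad Z=e_0+\mathbb N\mathbf 1 .$$
The set $O$ is linear, with periods $\mathbf 1,e_1,\dots,e_{r+1}$.

We represent counter $j$ by $v_j-v_0$. An update $u\in\mathbb Z^r$ becomes the nonnegative vector $\|u\|_\infty\mathbf 1+(0,u,0)$. A global test becomes two transitions with vectors $e_0$ and $\mathbf 1-e_0$, through a fresh intermediate state. All states are accepting.

Along every run, accepting or not, $v_{r+1}-v_0$ equals $-1$ at intermediate states and $0$ elsewhere. Thus, for $C=O\cup Z$, a configuration at an original state is good exactly if the represented counters are nonnegative. A configuration at an intermediate state is good exactly if they were all zero before the test. If there are no tests, then $C=O$ suffices.

To exploit fork-freeness, we transfer it from cones to monoids. Let $\mathcal T=\{M_j\cap M_k\mid 1\le j,k\le w\}$, which includes every $M_j$. Call $C$ *normal* if, for each $i$, the members of $\mathcal T$ contained in $M_i$ form a chain.

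**Lemma 1.** *A fork-free representation can be turned, in elementary time, into a normal representation of the same set.*

*Proof.* Let $N\ge1$ be the product of the absolute values of all nonzero minors of the matrices $P_i$. Put $M_i'=K_i\cap N\mathbb Z^d$. By Carathéodory's Theorem, each $v\in K_i\cap\mathbb Z^d$ is a nonnegative combination of linearly independent periods of $L_i$. By Cramer's rule, $Nv\in M_i$. Hence $M_i'=M_i\cap N\mathbb N^d$, and Remark 1 provides generators of $M_i'$.

The monoid $M_i'$ lies in $M_i$ and contains $N$ times each period. Therefore $L_i$ is the union of the sets $b_i+P_ic+M_i'$, where $c$ has entries in $\{0,\dots,N-1\}$.

For fixed $i$, the sets $M_i'\cap M_j'$ form a chain by fork-freeness. If $M_j'\cap M_k'\subseteq M_i'$, then $M_j'\cap M_k'$ is the intersection of the chain members $M_i'\cap M_j'$ and $M_i'\cap M_k'$, so it is one of them. ∎

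## 4 Expressiveness

Every nonempty Büchi Parikh language contains an ultimately periodic word [12]. For safety and co-Büchi acceptance, this can fail only in the presence of a fork.

**Theorem 1.**
1. *Languages of SPA and CPA of dimension one are effectively $\omega$-regular.*
2. *Every nonempty language of an SPA or CPA with a fork-free set contains an ultimately periodic word.*
3. *Some deterministic SPA with the set $C_\star$ has a nonempty language without an ultimately periodic word.*

For Item 1, a semilinear subset of $\mathbb N$ is ultimately periodic, so membership can be tracked in the state. Item 3 is Example 1. Item 2 follows from Lemma 1 and the next lemma. For $M\in\mathcal T$, let $C_M$ be the union of those $L_i$ with $M\subseteq M_i$. Note that $C_M+M\subseteq C_M$.

**Lemma 2.** *An SPA or CPA $(\mathcal A,C)$ with normal $C$ has a nonempty language if and only if there are $M\in\mathcal T$, $e\in M$, a configuration $(q,v)$, and*

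- *a nonempty path $\pi$ from $(q_I,0)$ to $(q,v)$, which for an SPA lies in $F\times C$, and*
- *a nonempty path $\sigma$ from $(q,v)$ to $(q,v+e)$ lying in $F\times C_M$.*

*In that case, the transition sequence $\pi\sigma^\omega$ is an accepting run.*

*Proof.* Each repetition of $\sigma$ shifts its configurations by $e$, so they remain in $F\times C_M$. This proves sufficiency and the last claim.

Conversely, let $(q_n,v_n)_{n\ge0}$ be an accepting run that is good from position $n_0$ on. For $n\ge n_0$, choose $i_n$ with $v_n\in L_{i_n}$ and put $D_n=M_{i_n}\cap M_{i_{n+1}}$. Let $M$ be inclusion-minimal among the values that $D_n$ takes infinitely often. Choose $n_1>n_0$ such that $D_{n_1}=M$ and only values taken infinitely often occur from $n_1$ on.

We claim that $M\subseteq M_{i_n}$ for all $n\ge n_1$. This holds for $n_1$. If it holds for $n$, then $M$ and $D_n$ are members of $\mathcal T$ inside $M_{i_n}$, so they are comparable. Minimality gives $M\subseteq D_n\subseteq M_{i_{n+1}}$. Thus the run lies in $F\times C_M$ from $n_1$ on.

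Whenever $D_n=M$, Remark 1 gives $v_n\in u_n+M$ with $u_n$ from a fixed finite set. Infinitely many such $n\ge n_1$ agree on $q_n$ and $u_n$. For these, express $v_n-u_n$ through generators of $M$. Dickson's Lemma, applied to the coefficient vectors, yields $s<s'$ with $q_s=q_{s'}$ and $v_{s'}-v_s\in M$. Cutting the run at $s$ and $s'$ gives $\pi$ and $\sigma$. ∎

For width one, Example 2 has a converse. Let $C=b+P\mathbb N^k$, let $a\ge1$ bound the entries of $b$, $P$, and all transition vectors, and put $W=(1+(2k+1)a)^d$. Define a VASS $\mathcal V_{\mathcal A}$ with state set $F$ and $k$ counters. It has a transition $(q,g,q')$ whenever $q,q'\in F$, $g\in\mathbb Z^k$, $\|g\|_\infty\le W$, and $(q,Pg,q')$ is a transition of $\mathcal A$.

**Lemma 3.** *Let $(q,x)\in F\times\mathbb N^k$. A transition $(q,t,q')$ of $\mathcal A$ leads from $(q,b+Px)$ to a good configuration if and only if $\mathcal V_{\mathcal A}$ has a transition $(q,g,q')$ with $Pg=t$ and $x+g\ge0$.*

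*Proof.* Sufficiency is clear. For necessity, choose $x'\in\mathbb N^k$ with $Px'-Px=t$, and a minimal solution $(u,u')\le(x,x')$ of this system. By Proposition 1, $g=u'-u$ satisfies $\|g\|_\infty\le W$. Moreover, $Pg=t$ and $x+g\ge u'\ge0$. ∎

## 5 Decision Problems

### 5.1 Nonemptiness

**Theorem 2.** *Nonemptiness is*
1. *EXPSPACE-complete for SPA of width one;*
2. *PSPACE-complete for CPA of width one;*
3. *Ackermann-complete for SPA and for CPA with fork-free sets, and Ackermann-hard already for width two;*
4. *$\Pi^0_1$-complete for SPA and $\Sigma^0_2$-complete for CPA, with hardness already for the fixed set $C_\star$.*

*All lower bounds hold for deterministic automata.*

The upper bound in Item 3 rests on a simulation that stores the current vector as a sum of generators. Before passing from $L_i$ to $L_j$, it rewrites this sum so that all but a bounded part lies in $M_i\cap M_j$. Normality ensures that the tests verifying this are nested.

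**Lemma 4.** *Let $C$ be normal, $J\subseteq\{1,\dots,w\}$, $Q'\subseteq Q$, and $p,q\in Q'$. One can construct in elementary time a VASS with nested zero tests, containing two blocks $\mathsf{in},\mathsf{out}$ of $d$ untested counters, such that the following are equivalent for all $v,v'\in\mathbb N^d$.*

- *From its initial state with $\mathsf{in}=v$, $\mathsf{out}=v'$, and all other counters zero, it can reach its final state with all counters zero.*
- *$\mathcal A$ has a nonempty path from $(p,v)$ to $(q,v')$ in $Q'\times\bigcup_{i\in J}L_i$.*

*Proof.* Fix finitely many generators for each $M\in\mathcal T$. There is a working counter $z_{M,g}$ for each $M$ and each generator $g$ of $M$. Its level $\delta(M)$ is the number of members of $\mathcal T$ strictly contained in $M$. Put $\operatorname{val}(z)=\sum z_{M,g}\,g$.

Call a valuation $z$ *$i$-supported* if $z_{M,g}>0$ implies $M\subseteq M_i$. The map $\operatorname{val}$ sends the $i$-supported valuations onto $M_i$. The main states are the pairs $(r,i)\in Q'\times J$. In state $(r,i)$, the valuation $z$ will be $i$-supported and represent the configuration $(r,b_i+\operatorname{val}(z))$. There are four kinds of moves.

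*Start.* Choose $i\in J$ and subtract $b_i$ from $\mathsf{in}$. Any number of times, subtract a generator $g$ of $M_i$ from $\mathsf{in}$ and increment $z_{M_i,g}$. Then enter $(p,i)$.

*Rewrite.* In $(r,i)$, subtract $h$ and then add $h'$. Here $(h,h')$ is any minimal nonzero pair of $i$-supported valuations with $\operatorname{val}(h)=\operatorname{val}(h')$. Every pair $(z,z')$ of $i$-supported valuations of equal value is a sum of such pairs. Performing the corresponding moves in turn transforms $z$ into $z'$.

*Step.* In $(r,i)$, choose a transition $(r,t,r')$ with $r'\in Q'$, an index $j\in J$, and $u\in U(i,t,j)$. Since $u\in L_i$ and $u+t\in L_j$, we can fix an $i$-supported $y$ and a $j$-supported $y'$ with
$$\operatorname{val}(y)=u-b_i,\qquad \operatorname{val}(y')=u+t-b_j .$$
Subtract $y$, test all counters of level greater than $\delta(M_i\cap M_j)$, add $y'$, and enter $(r',j)$.

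*End.* After at least one step, leave $(q,i)$ by subtracting $b_i$ from $\mathsf{out}$. Any number of times, decrement some $z_{M,g}$ and subtract $g$ from $\mathsf{out}$. Then enter the final state.

We first check that a step is sound. After a successful test, each nonzero counter belongs to some $M\subseteq M_i$ with $\delta(M)\le\delta(M_i\cap M_j)$. By normality, $M$ is comparable with $M_i\cap M_j$. As $\delta$ is strictly monotone, $M\subseteq M_i\cap M_j$. So the new valuation is $j$-supported, and
$$b_j+\operatorname{val}(z-y+y')=b_i+\operatorname{val}(z)+t .$$

Conversely, suppose that the represented vector $x\in L_i$ satisfies $x+t\in L_j$. Then $x=u+m$ with $u\in U(i,t,j)$ and $m\in M_i\cap M_j$. Rewrite the valuation into $y+z_m$, where $z_m$ has value $m$ and uses only the counters of $M_i\cap M_j$. The step is now enabled.

Finally, ending with all counters zero forces the first represented vector to be $v$ and the last to be $v'$. Proposition 1 and Remark 1 give the time bound. ∎

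*Proof of Theorem 2.* 1.) If $(q_I,0)$ is not good, the language is empty. Otherwise $b=0$, and by Lemma 3 the language is nonempty exactly if $\mathcal V_{\mathcal A}$ has an infinite execution from $(q_I,0)$. This VASS has exponential size, while $k$ and $\log W$ are polynomial. Proposition 2.1 gives the upper bound. Together with Example 2, it also gives the lower bound.

2.) See Appendix A.

3.) *Upper bound.* Make $C$ normal by Lemma 1. We express the condition of Lemma 2 as a reachability problem with nested zero tests and apply Proposition 2.3.

The system guesses $M\in\mathcal T$ and $q\in F$. Using loops, it generates arbitrary $v\in\mathbb N^d$ and $e\in M$. It writes $(0,v)$ into the two blocks of a first system from Lemma 4, and $(v,v+e)$ into those of a second one. It then runs the two systems consecutively, on disjoint counters. The first checks $\pi$, using $F\times C$ for an SPA and $Q\times\mathbb N^d$ for a CPA. The second checks $\sigma$, using $F\times C_M$.

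To keep the tests nested, each test applies to the working counters of both systems above its level. This only makes tests stricter. It removes no execution that ends with all counters zero, since in such an execution the working counters of the inactive system are zero.

*Lower bound.* Consider a reachability instance $(\mathcal V,p,q)$. By Proposition 2.2, we can compute $m$ such that, if the instance is positive, it has a witness of length at most $f_m(m)$. We must prevent the automaton from accepting by simulating $\mathcal V$ forever. To this end, we give it a budget, computed weakly in the manner of Mayr and Meyer [21].

Use fresh counters $\beta,\gamma,z_0,\dots,z_{m-1}$. Let $\mathsf{loop}(X)$ repeat $X$ a nondeterministic number of times. Let $\mathsf{Grow}_0$ increment $\beta$, and let $\mathsf{Grow}_{i+1}$ be

```
loop(β -= 1; γ += 1; z_i += 1)
loop(γ -= 1; β += 1)
z_i += 1
loop(z_i -= 1; Grow_i)
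```

Two properties follow by induction on $i$.

- From $\beta=n$, with its other counters zero, $\mathsf{Grow}_i$ can finish with $\beta=f_i(n)$ and its other counters zero.
- From any control location and any nonnegative valuation, all executions of $\mathsf{Grow}_i$ are finite. Indeed, each loop decreases a counter that its body does not increase.

Now consider the program that repeats the following round forever.

1. Add $m$ to $\beta$ and run $\mathsf{Grow}_m$.
2. Simulate $\mathcal V$ from state $p$, decrementing $\beta$ with each transition. In state $q$, the program may proceed.
3. Decrement $\beta$ any number of times.
4. Perform a global test.

Example 2 turns this program into a Parikh automaton of width two. If the instance is positive, some round leads from the zero valuation back to it. Repeating this round gives a run that is accepting under both conditions.

Conversely, take a run that is accepting under either condition. From some point on, its counters are nonnegative and its tests succeed. All executions without tests are finite, so the run then passes two consecutive successful tests. Between them, only Step 2 touches the counters of $\mathcal V$. It therefore performs an execution from $(p,0)$ to $(q,0)$.

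4.) See Appendix B. ∎

We next show in what sense fork-freeness cannot be weakened. The *pattern* of $L_1,\dots,L_w$ is the set of pairs $(I,h)$ with $\emptyset\ne I\subseteq\{1,\dots,w\}$ and $\bigcap_{l\in I}K_l\subseteq K_h$. The pattern determines the forks: $(i,j,k)$ is a fork exactly if neither $(\{i,j\},k)$ nor $(\{j,k\},i)$ belongs to it.

**Theorem 3.** *Fix the pattern of some semilinear set. Nonemptiness of SPA whose set has this pattern, in any dimension, is decidable if and only if the pattern has no fork. The same holds for CPA.*

*Proof.* Without a fork, apply Theorem 2.3. Otherwise, take cones $K_1,\dots,K_w$ with the given pattern and a fork $(i,j,k)$. Let $\mathcal S$ consist of the sets $\{l\mid p\in K_l\}$ for $p\in\mathbb Q^d$. Then $(I,h)$ is in the pattern exactly if every $S\in\mathcal S$ with $I\subseteq S$ contains $h$. The fork yields $X,Y\in\mathcal S$ with $X\cap\{i,j,k\}=\{i,j\}$ and $Y\cap\{i,j,k\}=\{j,k\}$.

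Work in dimension $|\mathcal S|+1$. Put $p_X=(2,1,0,\dots,0)$ and $p_Y=(1,2,0,\dots,0)$. For the other $S\in\mathcal S$, let the $p_S$ be the unit vectors of coordinates $3,\dots,|\mathcal S|$. Let $L_l'$ have the periods $p_S$ with $l\in S$. The $p_S$ are linearly independent, so an intersection of the new cones is generated by their common periods. Hence the pattern is unchanged.

Give $L_j'$ the base $0$, $L_i'$ the base $(1,0,\dots,0)$, and $L_k'$ the base $(0,2,0,\dots,0)$. All other sets get the last unit vector as base. The vectors of $\bigcup_lL_l'$ that vanish outside the first two coordinates form a copy of $C_\star$. So Theorem 2.4 applies, after padding the transition vectors with zeros. ∎

### 5.2 Universality and Model Checking

A *reachability* Parikh automaton accepts a run that has a good configuration, and a *Büchi* Parikh automaton accepts a run that has infinitely many. These are the synchronous conditions of [12]. Model checking asks whether all infinite traces of a finite transition system are accepted.

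**Corollary 1.** *Universality and model checking are undecidable for deterministic reachability and Büchi Parikh automata with the fixed set $\mathbb N^2\setminus C_\star$. In dimension one, they are decidable.*

*Proof.* The automata of Appendix B are deterministic and complete, and all their states are accepting. Complementing $C_\star$ therefore turns the SPA into a reachability automaton, and the CPA into a Büchi automaton, for the complement language. Universality is model checking of the system that generates all words. In dimension one, the argument for Theorem 1.1 applies. ∎

### 5.3 Infinite Games

Let $L\subseteq(\Sigma_1\times\Sigma_2)^\omega$. In each round of the game $G(L)$, Player 1 picks a letter of $\Sigma_1$ and Player 2 responds with a letter of $\Sigma_2$. Player 2 wins if the resulting word is in $L$. Solving these games is undecidable for deterministic SPA [12]. Here the border lies one linear set lower than for nonemptiness.

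We use *energy games*. These are turn-based games on a finite graph with edge weights in $\mathbb Z^k$, in which Player 2 must keep all coordinates of the running sum nonnegative. Solving them is 2EXPTIME-hard [2]. With $n$ vertices, weights bounded by $W$, and initial sum zero, they can be solved in time $(nW)^{2^{O(k\log k)}}$ [14].

**Theorem 4.** *For languages $L$ given by deterministic SPA, deciding whether Player 2 has a winning strategy in $G(L)$ is*
1. *2EXPTIME-complete for width one, and*
2. *undecidable for width two.*

*Proof.* 1.) We may assume that $(q_I,0)$ is good. Build an energy game from $\mathcal V_{\mathcal A}$, starting in $q_I$. In state $q$, Player 1 picks a letter. Player 2 then picks her letter and a transition of $\mathcal V_{\mathcal A}$ arising from the transition of $\mathcal A$ on that pair. She may also move to a losing sink, so there are no dead ends. By Lemma 3, she can keep the sum nonnegative with a given letter exactly if that letter leads to a good configuration. The two games thus have the same winner, and the time bound above is doubly exponential.

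For hardness, encode an energy game as in Example 2, adding any initial credit by a first transition. In each state, the letter of the owner selects the outgoing edge and the other letter is ignored.

2.) We use the challenge technique for zero tests from [19]. Given a two-counter machine (see Appendix B), Player 2 simulates it and chooses the branch at each test. The nonzero branch decrements the counter. After a zero branch, Player 1 may continue or challenge. In a challenge, Player 2 may repeatedly decrement the *other* counter, and her only exit is a global test leading to a sink with a zero loop. The stop instruction has no outgoing transition. Example 2 encodes this with width two.

A false nonzero claim loses immediately. Player 2 cannot decrement forever, so she survives a challenge exactly if her zero claim was true. Hence she wins exactly if the machine does not terminate. ∎

## 6 Conclusion

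Undecidability of nonemptiness for safety and co-Büchi Parikh automata requires two counters and three linear sets, and the set $C_\star$ meets both bounds. Below this border, the complexity ranges from PSPACE to Ackermann.

Theorem 3 classifies patterns and not individual sets. A particular representation with a fork may have a decidable problem, for instance when its forks involve redundant linear sets. We leave open a classification of individual semilinear sets, as well as the complexity of width two in fixed dimension.

## References

1. R. Bonnet, A. Finkel, J. Leroux, M. Zeitoun. Model checking vector addition systems with one zero-test. *LMCS*, 2012.
2. J.-B. Courtois, S. Schmitz. Alternating vector addition systems with states. MFCS 2014.
3. W. Czerwiński, Ł. Orlikowski. Reachability in vector addition systems is Ackermann-complete. FOCS 2021.
4. S. Demri. On selective unboundedness of VASS. *JCSS*, 2013.
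5. E. Erlich, M. Grobler, S. Guha, I. Jecker, K. Lehtinen, M. Zimmermann. History-deterministic Parikh automata. arXiv:2209.07745.
6. J. Fearnley, M. Jurdziński. Reachability in two-clock timed automata is PSPACE-complete. *Inf. Comput.*, 2015.
7. D. Figueira, L. Libkin. Path logics for querying graphs: combining expressiveness and efficiency. LICS 2015.
8. A. Finkel, A. Sangnier. Mixing coverability and reachability to analyze VASS with one zero-test. SOFSEM 2010.
9. Y. Fu, Q. Yang, Y. Zheng. Improved algorithm for reachability in $d$-VASS. ICALP 2024; arXiv:2404.14781.
10. M. Grobler, L. Sabellek, S. Siebertz. Remarks on Parikh-recognizable omega-languages. CSL 2024.
11. M. Grobler, S. Siebertz. Deterministic Parikh automata on infinite words. arXiv:2401.14737.
12. S. Guha, I. Jecker, K. Lehtinen, M. Zimmermann. Parikh automata over infinite words. FSTTCS 2022; arXiv:2207.07694.
13. R. Guttenberg, W. Czerwiński, S. Lasota. Reachability and related problems in vector addition systems with nested zero tests. LICS 2025; arXiv:2502.07660.
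14. M. Jurdziński, R. Lazić, S. Schmitz. Fixed-dimensional energy games are in pseudo-polynomial time. ICALP 2015.
15. F. Klaedtke, H. Rueß. Monadic second-order logics with cardinalities. ICALP 2003.
16. S. Kurtz, J. Simon. The undecidability of the generalized Collatz problem. TAMC 2007.
17. J. Leroux. The reachability problem for Petri nets is not primitive recursive. FOCS 2021.
18. J. Leroux, S. Schmitz. Reachability in vector addition systems is primitive-recursive in fixed dimension. LICS 2019.
19. P. Lincoln, J. Mitchell, A. Scedrov, N. Shankar. Decision problems for propositional linear logic. *APAL*, 1992.
20. R. Lipton. The reachability problem requires exponential space. Technical Report 62, Yale University, 1976.
21. E. Mayr, A. Meyer. The complexity of the finite containment problem for Petri nets. *JACM*, 1981.
22. M. Minsky. *Computation: Finite and Infinite Machines*. Prentice-Hall, 1967.
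23. L. Pottier. Minimal solutions of linear Diophantine systems: bounds and algorithms. RTA 1991.
24. C. Rackoff. The covering and boundedness problems for vector addition systems. *TCS*, 1978.
25. K. Reinhardt. Reachability in Petri nets with inhibitor arcs. *ENTCS*, 2008.
26. L. Rosier, H.-C. Yen. A multiparameter analysis of the boundedness problem for vector addition systems. *JCSS*, 1986.

## Appendix

## A Proof of Theorem 2.2

**Upper bound.** Let $C=b+P\mathbb N^k$, and let $a$, $W$, and $\mathcal V_{\mathcal A}$ be as in Lemma 3. Let $I$ be the set of $(q,x)\in F\times\mathbb N^k$ such that some path of $\mathcal A$, not necessarily through good configurations, leads from $(q_I,0)$ to $(q,b+Px)$. The set $I$ is closed under steps of $\mathcal V_{\mathcal A}$. By Lemma 3, the language is nonempty exactly if $\mathcal V_{\mathcal A}$ has an infinite execution starting in $I$.

Put $B=(1+(|\Delta|+k+1)a)^{|Q|+d}$. We first show that coordinates above $B$ can be pumped.

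**Claim 1.** *For each $(q,x)\in I$ there is $y\in\mathbb N^k$ such that $(q,x+ny)\in I$ for all $n\in\mathbb N$, and $y_j>0$ whenever $x_j>B$.*

Take a path witnessing $(q,x)\in I$. For each transition $\tau$ that it uses, let $c_\tau$ be its multiplicity and $t_\tau$ its vector. Then $(c,x)$ solves the system consisting of the flow equations for a path from $q_I$ to $q$ and of $\sum_\tau c_\tau t_\tau=b+Px$. Subtract a minimal solution below $(c,x)$. By Proposition 1, the result is a nonnegative homogeneous solution $(c',y)$ with $y_j>0$ whenever $x_j>B$. The vector $c+nc'$ satisfies the flow equations and has the same support as $c$. By Euler's Theorem, it counts the transitions of a path from $q_I$ to $q$. This proves Claim 1.

For $S\subseteq\{1,\dots,k\}$, let $G_S$ be the finite graph obtained from $\mathcal V_{\mathcal A}$ by ignoring the counters in $S$ and confining the others to $\{0,\dots,B\}$. A vertex consists of a state and values for the counters outside $S$. Edges keep their labels in $\mathbb Z^k$, and the *effect* of a walk is the sum of its labels.

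**Claim 2.** *The language is nonempty if and only if there is $(q,x)\in I$ such that, for $S=\{j\mid x_j>B\}$, the graph $G_S$ has a nonempty closed walk with nonnegative effect at the vertex of $(q,x)$.*

Given such a walk, use Claim 1 to make the coordinates in $S$ large enough to execute it once. The other coordinates do not decrease. As the effect is nonnegative, the walk can be repeated forever.

Conversely, among the infinite executions starting in $I$, choose one for which the set $S$ of counters that always exceed $B$ is largest. Suppose that a counter $j\notin S$ exceeds $B$ in some configuration of this execution. Apply Claim 1 there, and add $(B+1)y$ to that configuration and all later ones. This gives an infinite execution from $I$ in which all counters of $S\cup\{j\}$ always exceed $B$, a contradiction. So the execution induces an infinite walk in $G_S$. Dickson's Lemma yields two visits to one vertex between which the effect is nonnegative. This proves Claim 2.

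We shorten the closed walk by the cycle decomposition of Rackoff [24]. Let $\nu\le|Q|(B+1)^k$ be the number of vertices of $G_S$. If the walk is longer than $\nu^2$, cut it at the first occurrence of each vertex. One of the at most $\nu$ pieces is longer than $\nu$, and a vertex repeats among its first $\nu+1$ positions. Deleting the cycle between these positions preserves the set of visited vertices and leaves the walk nonempty. Repeat until the length is at most $\nu^2$, and let $e_0$ be the remaining effect.

The deleted cycles have length at most $\nu$, so they have at most $\mu=(2\nu W+1)^k$ different effects $e$. The system $e_0+\sum_e\lambda_ee\ge0$ is solvable over $\mathbb N$. After adding slack variables, Proposition 1 gives a solution with
$$\sum_e\lambda_e\le\big(1+(\mu+k+1)\nu^2W\big)^k .$$
For each $e$, reinsert $\lambda_e$ copies of a deleted cycle with effect $e$. We obtain a closed walk with nonnegative effect and at most exponential length.

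The algorithm guesses $S$, $q$, and the values $x_j\le B$ for $j\notin S$. It checks that these extend to some $(q,x)\in I$ with $x_j>B$ for all $j\in S$. The admissible vectors $b+Px$ form a linear set of polynomial description size, so this is nonemptiness of a Parikh automaton on finite words, which is in NP [7]. The algorithm then guesses the closed walk edge by edge, storing only the current vertex, the length, and the effect. This takes polynomial space.

**Lower bound.** We reduce from Proposition 2.4. Let the one-counter system have $n$ states, bound $R$, source $p$, and target $q$, and put $T=n(R+1)$. Construct a VASS with counters $(x,\bar x,y,\bar y)$ as follows.

- A fresh initial state leads to $p$ with update $(0,R,T,0)$.
- A transition with update $u$ gets the update $(u,-u,-1,1)$.
- From $q$, a zero update leads to a fresh state $r$, which has a loop $(0,0,-1,1)$.
- From $r$, the update $(R,-R,T,-T)$ leads to a fresh state $r'$. From there, $(-R,R,0,0)$ leads to $p$.

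Example 2 turns this VASS into a CPA of width one. After the first transition, every run satisfies $x+\bar x=R$ and $y+\bar y=T$, even while counters are negative.

A positive instance has a witness of length at most $T$. It yields a cycle from $(p,(0,R,T,0))$ to itself, and hence an accepting run.

Conversely, the counters of an accepting run are eventually nonnegative. Every cycle avoiding $r'$ decreases $y$, so the run visits $r'$ infinitely often. By the invariants, a late move from $r$ to $r'$ requires $x=y=0$, and is followed by $(p,(0,R,T,0))$. Between two consecutive such moves, the run simulates an execution from $(p,0)$ to $(q,0)$ with $0\le x\le R$. ∎

## B Parikh Automata and Counter Machines

A *counter machine* has finitely many lines, including an initial line $\ell_0$, and counters $c_1,\dots,c_m$ over $\mathbb N$. Each line holds one of the following instructions:

- increment $c_i$ and go to $\ell'$;
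- if $c_i=0$, go to $\ell'$, and otherwise decrement $c_i$ and go to $\ell''$;
- stop.

Nontermination from the zero valuation is $\Pi^0_1$-complete, already for two counters [22]. The existence of an input on which a given counter machine diverges is $\Sigma^0_2$-complete, being the complement of totality.

We use Minsky's prime encoding [22], with an extra factor that makes every instruction increase the code. Fix primes $p_1<\dots<p_m$ and a prime $g>2p_m$. Every integer $n\ge1$ *encodes* the valuation in which $c_i$ is the exponent of $p_i$ in $n$.

A *rule* $(\rho,r,\sigma,s)$ from line $\ell$ to line $\ell'$ maps $n=\rho+rj$ to $\sigma+sj$, for $j\in\mathbb N$. For an instruction on $c_i$, with $p=p_i$, we use the following rules.

| Branch | $(\rho,r,\sigma,s)$ | Applies if | Result |
|---|---|---|---|
| increment | $(1,1,gp,gp)$ | always | $gpn$ |
| decrement | $(p,p,g,g)$ | $p$ divides $n$ | $gn/p$ |
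| zero, for each $0<\rho<p$ | $(\rho,p,g\rho,gp)$ | $n\equiv\rho \pmod p$ | $gn$ |

On positive integers, these rules simulate the machine exactly. All of them satisfy $\rho,r\ge1$, $\sigma>2\rho$, and $s>2r$.

We use the notation and the tests of Example 1. The automaton has states $\ell^x$ and $\ell^y$ for each line $\ell$. Each rule from $\ell$ to $\ell'$ contributes two gadgets.

- From $\ell^x$, add $\langle-\rho,\sigma-1\rangle$ and enter a fresh state with a loop $\langle-r,s\rangle$. An $x$-test leads from there to $\ell'^{\,y}$.
- From $\ell^y$, add $\langle\sigma-1,-\rho\rangle$ and enter a fresh state with a loop $\langle s,-r\rangle$. A $y$-test leads from there to $\ell'^{\,x}$.

By the inequalities above, all these vectors lie in $\mathbb N^2$. The states of stop lines only have a loop $\langle-1,2\rangle$. All states are accepting.

The SPA has a fresh initial state leading to $\ell_0^x$ with vector $\langle1,0\rangle$. In the CPA, the initial state instead leads with vector $(2,0)$ to a *guessing state*. This state has a loop $(2,1)$ and leads to $\ell_0^x$ with vector $(0,1)$. The CPA can thus reach $(\ell_0^x,\langle n,0\rangle)$ for every $n\ge1$.

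Every state has an outgoing transition. Mapping a large enough alphabet onto the outgoing transitions of each state makes both automata deterministic and complete.

**Lemma 5.** *Equip both automata with $C_\star$.*
1. *The SPA has a nonempty language if and only if the machine diverges from $\ell_0$ with all counters zero.*
2. *If the machine diverges from $\ell_0$ with some valuation, the CPA has a nonempty language. If the CPA has a nonempty language, the machine diverges from some line with some valuation.*

*Proof.* Along every run, the vector at a line state or at the loop state of a gadget is $\langle x,y\rangle$ with $x,y\in\mathbb Z$. It belongs to $C_\star$ exactly if $x,y\ge0$. Each loop at such a state decreases $x$ or $y$, so no accepting run stays there forever. The same holds for the guessing state: its vectors $(2+2j,j)$ have coordinate sum $2$ modulo $3$ and are not of the form $(y,2+2y)$, so they lie outside $C_\star$. Hence an accepting run traverses infinitely many gadgets and never reaches a stop line.

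Suppose that a gadget is entered at $(\ell^x,\langle n,0\rangle)$ and its loop is taken $j$ times. The vector before the test is
$$\langle n-\rho-rj,\ \sigma-1+sj\rangle .$$
The configuration inside the test is good exactly if $n=\rho+rj$. In that case, all configurations in the gadget are good, and it ends in $(\ell'^{\,y},\langle0,\sigma+sj\rangle)$. The other gadget is symmetric. So the traversals through good configurations are exactly the applications of rules. This proves Item 1 and the first half of Item 2.

Finally, take an accepting run of the CPA, and a test that occurs after its last bad configuration. By symmetry, assume it is an $x$-test. The vector inside it has coordinate sum $2$ modulo $3$ and is in $C_\star$, so it equals $(0,2)+\langle0,y\rangle$ with $y\ge0$. The next vector is $\langle0,y+1\rangle$, and $y+1$ encodes a valuation. From there on, the run simulates an infinite computation. ∎

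*Proof of Theorem 2.4.* By Kőnig's Lemma, a configuration starts an infinite path of good configurations exactly if it starts arbitrarily long finite ones. This is a $\Pi^0_1$ condition. For an SPA we apply it to $(q_I,0)$, and for a CPA to some reachable configuration. This gives both upper bounds. Hardness for SPA is Lemma 5.1.

For CPA, we use a restarting construction familiar from mortality problems (cf. [16]). Given a machine $\mathcal M$, build a machine $\mathcal M'$ with additional counters $n$ and $t$, a clock, and a scratch counter. From its initial line, $\mathcal M'$ performs the following round.

1. Empty the counters of $\mathcal M$, the clock, and the scratch counter. Increment $t$.
2. Copy $n$ to the input counter of $\mathcal M$ and $t$ to the clock, restoring $n$ and $t$ through the scratch counter.
3. Run $\mathcal M$, decrementing the clock before each instruction. If $\mathcal M$ stops, then stop. If the clock is exhausted, begin a new round.

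From any line and valuation, $\mathcal M'$ stops or begins a new round after finitely many steps. Complete rounds preserve $n$ and increase $t$. So if $\mathcal M'$ diverges from any configuration, then $\mathcal M$ diverges on some input. Conversely, if $\mathcal M$ diverges on an input, then $\mathcal M'$ diverges from its initial line with that input in $n$. By Lemma 5.2, the CPA for $\mathcal M'$ has a nonempty language exactly if $\mathcal M$ diverges on some input. ∎
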